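\documentclass[aps,prx,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Error Mitigated Classical Shadows Below the Cost of Probabilistic Error Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Probabilistic Error Cancellation (PEC) can be combined with classical shadows to predict many properties of a noise-free state from runs of a noisy circuit. The price, established by Jnane \emph{et al.}, is a factor $\gamma^2$ in the number of runs, where $\gamma$ is the quasiprobability norm. We lower the exponent of this factor for arbitrary gates and observables. Before the shadow measurement, we pass a batch of noisy outputs through a noiseless joint filter, which discards most of the variance of PEC and keeps its signal. For wide circuits with weak depolarising noise, and any accuracy $\epsilon=\gamma^{-o(1)}$, the overhead falls to $\gamma^{4/3+o(1)}$. The dependence on the shadow norm and on the number of observables is preserved. We prove that joint operations are necessary: every single-copy protocol based on Pauli insertions into an unknown circuit needs $\gamma^{2-o(1)}$ runs. For local noise that is spread over sufficiently many Pauli errors we reach $\gamma^{1+o(1)}$ and prove a matching lower bound for non-adaptive insertions.
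\end{abstract}

\maketitle

\section{Introduction}

Error mitigation removes the effect of noise from expected values at the cost of extra circuit runs. This cost is exponential in the expected number $\xi$ of errors per run~\cite{takagi,tsubouchi,quek}, so the constant in the exponent decides how large a circuit can be treated. The standard method with a guarantee for every circuit is Probabilistic Error Cancellation (PEC)~\cite{temme,endo,berg}. Its overhead is $\gamma^2$, where $\gamma=\lVert g\rVert_1\approx e^{2\xi}$ is the norm of a quasiprobability decomposition.

Jnane, Steinberg, Cai, Nguyen and Koczor~\cite{jnane} joined PEC with classical shadows~\cite{hkp}. Their main sample complexity theorem states that
\begin{equation}\label{eq:old}
N_s=32\,\epsilon^{-2}\log(M/\delta)\,\gamma^2\max_j\lVert O_j\rVert_E^2
\end{equation}
runs predict $M$ ideal expected values to accuracy $\epsilon$ with failure probability $\delta$. Here $\lVert\cdot\rVert_E$ is the shadow norm.

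There are several ways to pay less than $\gamma^2$ when the problem has structure. One can use light cones~\cite{jnane,tran}, Clifford subcircuits~\cite{scheiber} or known symmetries~\cite{cai,oleary}. Tunable error cancellation is cheaper when the relevant Pauli paths have bounded weight~\cite{suchsland}. Tensor-network mitigation costs about $\gamma$ for typical observables, provided the propagated inverse noise can be compressed classically~\cite{filippov}. Methods that act on several copies include virtual distillation~\cite{koczor,huggins}, purity amplification~\cite{qpa} and principal eigenstate shadows~\cite{gps}. These target an eigenvector of the noisy state, which in general differs from the ideal state~\cite{mismatch}. We know of no earlier guarantee that lowers the exponent in Eq.~\eqref{eq:old} at weak noise while treating the gates as arbitrary and unknown.

The present work gives such a guarantee. We keep the circuit variants and the shadow measurement of Ref.~\cite{jnane} and place between them one joint operation on a batch of outputs. This operation depends on neither the gates nor the observables. We assume that it is noiseless, as in the framework of the general lower bounds~\cite{takagi,quek}. For wide circuits with weak local Pauli noise and accuracy $\epsilon=\gamma^{-o(1)}$ we prove the following.

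(a) The factor $\gamma^2$ in Eq.~\eqref{eq:old} can be replaced by $\gamma^{\kappa+o(1)}$, where $\kappa$ depends only on the local error distribution. It equals $4/3$ for single-qubit and $13/10$ for two-qubit depolarising noise.

(b) No choice of Pauli insertions, single-copy measurements and classical post-processing has a worst-case exponent below $2$.

(c) For an open set of local noise models the exponent can be lowered to $1$, which is optimal for insertions chosen in advance.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the protocol and its guarantees, and Sec.~\ref{sec:lower} the lower bounds. Section~\ref{sec:app} evaluates them for common noise models and Sec.~\ref{sec:concl} discusses what remains open. All proofs are in the appendices.

\section{Preliminaries: PEC shadows}\label{sec:prelim}

\subsection{Shadows and quasiprobabilities}

We write $\psi=\rho_{id}$ for the ideal output, a pure state of $N$ qubits. A shadow protocol consists of a POVM $E=\{E_l\}$ and snapshots $\hat\rho_l$ such that $\sum_l\tr[\alpha E_l]\hat\rho_l=\alpha$ for every operator $\alpha$. Its shadow norm is
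\[
\lVert O\rVert_E^2=\Big\lVert\sum_l\tr[O\hat\rho_l]^2E_l\Big\rVert_\infty .
\]
We normalise the observables so that $\lVert O_j\rVert_\infty\le1$, and put $B=\max\{1,\max_j\lVert O_j\rVert_E^2\}$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$, and logarithms are natural.

A quasiprobability decomposition lists preparable states $\rho_k$ and real coefficients with $\sum_kg_k\rho_k=\psi$. Its norm is $\gamma=\sum_k|g_k|$. PEC runs variant $k$ with probability $|g_k|/\gamma$, so the device prepares on average the state
\[
\sigma=\gamma^{-1}\sum_k|g_k|\rho_k .
\]
We also use the output $\rho$ of the unmodified noisy circuit. If a run is free of errors with probability at least $F>0$, then
\begin{equation}\label{eq:dom}
\rho\ge F\psi .
\end{equation}

\subsection{Local Pauli noise}

Our first theorem needs only the above. To evaluate it we use the following model.

\begin{definition}[wide noisy circuit]\label{def:noise}
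The noisy circuit is $\mathcal U_De^{\mathcal L_D}\cdots\mathcal U_1e^{\mathcal L_1}\mathcal U_0$, applied to $|0\rangle\langle0|$, where the $\mathcal U_\ell$ are arbitrary $N$-qubit unitary channels and
\[
\mathcal L_\ell=\sum_i\lambda_{\ell i}(\mathcal E_{\ell i}-\mathrm{id}),\qquad
\mathcal E_{\ell i}(\alpha)=\sum_{P\ne\openone}q_{\ell i}(P)\,P\alpha P .
\]
Each $q_{\ell i}$ is a known probability distribution over Pauli operators on a block of at most $b$ qubits, and the blocks of one layer are disjoint. The rates $\lambda_{\ell i}\ge0$ are known. Put $\xi_\ell=\sum_i\lambda_{\ell i}$ and $\xi=\sum_\ell\xi_\ell$. The circuit has width $W$ if $\lambda_{\ell i}\le\xi_\ell/W$ for all $\ell,i$. Finally, let
\[
r=\max_{\ell,i}\ \max_{|v\rangle}\ \sum_Pq_{\ell i}(P)\,\langle v|P|v\rangle^2 ,
\]
where $|v\rangle$ ranges over pure states of the block.
\end{definition}

Thus $r$ is the largest fidelity that a block can retain after one error. Single-qubit noise has $r=\max_Pq(P)$, and depolarising noise on $b$ qubits has $r=1/(2^b+1)$. Models with overlapping supports~\cite{berg} are included if each layer splits into wide sublayers of disjoint blocks.

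Let $\rho(z)$ be the output when all rates are multiplied by $z$. The usual decomposition inserts $j$ independent random errors with coefficient $e^\xi(-\xi)^j/j!$. It has
\begin{equation}\label{eq:standard}
\gamma=e^{2\xi},\qquad \sigma=\rho(2),\qquad \rho=\rho(1),\qquad F=e^{-\xi}.
\end{equation}
All asymptotic statements refer to the limit
\begin{equation}\label{eq:limit}
\xi\to\infty,\qquad \xi/W\to0,\qquad b\text{ fixed}.
\end{equation}
In this limit a run contains many errors, but far fewer errors than qubits. The $o(1)$ terms are uniform in the unitaries, the depth, the POVM and the observables. Merging the insertions on each block changes $\gamma$ only by a factor $\gamma^{o(1)}$.

\section{Filtered PEC shadows}\label{sec:main}

\subsection{The spectral filter}

Let $\omega=(\rho+\sigma)/2$. By Eq.~\eqref{eq:dom}, the ideal state lies almost entirely in the span of the eigenvectors of $\omega$ with eigenvalues not much smaller than $F$. It need not be close to any one of them. Projecting each circuit variant onto this span therefore nearly preserves the signed average $\psi$, while it rejects most runs and with them most of the variance. This is the logic of combining PEC with symmetry verification~\cite{cai}, except that here the subspace is unknown.

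Quantum principal component analysis~\cite{lmr} could perform the projection, but it would consume about $F^{-2}$ copies for every run tested and so cancel the saving. We instead let all copies in a batch act as references for one another.

\begin{definition}[filter]\label{def:filter}
Take $2L$ registers of $N$ qubits and let $S_{jt}$ swap registers $j$ and $t$. For $L<t\le2L$ put
\[
X_t=\sum_{j<t}S_{jt},\qquad Y_t=\frac{X_t}{t-1},
\]
and attach a flag qubit in the state $|0\rangle$, with Pauli-$Y$ operator $\mathsf y_t$. Set $\tau=\epsilon^2F/64$. Let $\theta(y)$ equal $0$ for $y\le\tau$ and $\pi/2$ for $y\ge2\tau$, with $\theta'$ the symmetric triangle of height $\pi/\tau$ on $[\tau,2\tau]$. The filter is the unitary
\[
U=\exp\Big(-i\sum_{t>L}\theta(Y_t)\otimes\mathsf y_t\Big).
\]
\end{definition}

The $X_t$ are the Jucys--Murphy elements of the symmetric group~\cite{ov}; see Ref.~\cite{fow} for a recent use in quantum learning. Each $X_t$ commutes with all permutations of the first $t-1$ registers, so they commute with each other.

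\subsection{Details of the protocol}

One batch is processed as follows.
\begin{itemize}
\item Fill the $2L$ registers independently. With probability $1/2$, run the unmodified circuit and set $w_t=0$. Otherwise run variant $k$ with probability $|g_k|/\gamma$ and set $w_t=2\gamma\,\mathrm{sign}(g_k)$.
\item Apply $U$ and measure the flags, with outcomes $a_t\in\{0,1\}$.
\item Measure each register $t>L$ with $E$, with outcome $l_t$.
\item Store the classical description of
\begin{equation}\label{eq:est}
\hat\rho=\frac1L\sum_{t>L}w_t\,a_t\,\hat\rho_{l_t}.
\end{equation}
\end{itemize}
We predict $\tr[O\psi]$ by the median of $\tr[O\hat\rho]$ over $\lceil8\log(M/\delta)\rceil$ batches. The observables enter only at this last step, and the classical work per snapshot is that of Ref.~\cite{jnane}.

\subsection{Rigorous performance guarantees}

Let $\Pi$ project onto the eigenvectors of $\omega$ with eigenvalue above $\tau/128$, and put
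\[
\phi=\frac{\tr[\Pi\omega]}{\tau^2L}.
\]
The mean and variance of Eq.~\eqref{eq:est} involve only one or two registers at a time. For a set $T\subset\{L+1,\dots,2L\}$ of one or two \emph{marked} positions we define a completely positive map $\F_T$. It places its input on the marked registers and $\omega$ on all others, applies $U$, projects the marked flags onto $|1\rangle$, and traces out everything but the marked registers.

\begin{lemma}[the ideal state passes]\label{lem:pass}
Let $K=\sin\theta(\omega)$. Then $\lVert K\psi K-\psi\rVert_1\le\epsilon/2$ and
\[
\big\lVert\F_T(\psi^{\otimes|T|})-(K\psi K)^{\otimes|T|}\big\rVert_1=\mathcal O\big(1/(\tau\sqrt L)\big).
\]
\end{lemma}

\begin{lemma}[false acceptances are rare]\label{lem:reject}
If $\tau^2L\ge1024$, then for all positive semidefinite $\alpha_t$,
\[
\tr\,\F_T\Big(\bigotimes_{t\in T}\alpha_t\Big)=\mathcal O\Big(\prod_{t\in T}\big(\tr[\Pi\alpha_t]+\phi\,\tr\,\alpha_t\big)\Big).
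\]
\end{lemma}

The constants in both lemmas are universal. Together they give a guarantee for any decomposition, including approximate ones.

\begin{theorem}[filtered PEC shadows]\label{thm:general}
There is a universal constant $C$ with the following property. Suppose that $\rho\ge F\psi$ and $\sum_kg_k\rho_k=\psi$, and that
\begin{equation}\label{eq:L}
L\ge C\left[\frac{\gamma^2\,\tr[\Pi\sigma]\,B}{\epsilon^2}+\frac{\gamma\sqrt{\tr[\Pi\omega]\,B}}{F\epsilon^3}+\frac1{F^2\epsilon^8}\right].
\end{equation}
Then $N_s=2L\lceil8\log(M/\delta)\rceil$ runs predict all $M$ values $\tr[O_j\psi]$ to accuracy $\epsilon$ with probability at least $1-\delta$. The same holds if $\sum_kg_k\rho_k=\psi+\Delta_+-\Delta_-$ with $\Delta_\pm\ge0$, provided that $\Delta=\Delta_++\Delta_-$ obeys
\begin{equation}\label{eq:beta}
\beta:=\tr[\Pi\Delta]+\phi\,\tr\,\Delta\le\epsilon^2/C .
\end{equation}
\end{theorem}

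The first term of Eq.~\eqref{eq:L} is the cost of PEC shadows multiplied by the acceptance probability $\tr[\Pi\sigma]$. The next lemma shows that for $r<1$ this probability is exponentially small, whatever the gates are.

\begin{lemma}[noise leaves every small subspace]\label{lem:leave}
In the model of Definition~\ref{def:noise}, for $z>0$, $0<s\le1/2$ and any projector $\Pi$,
\[
\tr[\Pi\rho(z)]\le(\tr\,\Pi)^s\exp\Big\{-z\xi\Big[1-r-C_b\Big(\frac{z\xi}{sW}\Big)^{s/2}\Big]\Big\},
\]
where $C_b=(2^b+2)3^b$. In particular, if $z$ is fixed and $\tr\,\Pi=e^{\mathcal O(\xi)}$, then $\tr[\Pi\rho(z)]\le e^{-(1-r)z\xi+o(\xi)}$.
\end{lemma}

We can now state the main result.

\begin{theorem}[reduced overhead]\label{thm:main}
Consider any circuit as in Definition~\ref{def:noise}, in the limit~\eqref{eq:limit}, with $\gamma=e^{2\xi}$. For any shadow POVM and any $\epsilon\ge1/\gamma$, filtered PEC shadows predict $M$ ideal expected values to accuracy $\epsilon$, with failure probability at most $\delta$, from
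\begin{equation}\label{eq:three}
N_s\le\gamma^{o(1)}\log\frac M\delta\left[\frac{\gamma^{1+r}B}{\epsilon^2}+\frac{\gamma^{(5+r)/4}\sqrt B}{\epsilon^3}+\frac\gamma{\epsilon^8}\right]
\end{equation}
runs. In particular, if $\epsilon=\gamma^{-o(1)}$ then
\begin{equation}\label{eq:new}
N_s\le\epsilon^{-2}\log(M/\delta)\,\gamma^{\kappa+o(1)}B,\qquad \kappa=\max\Big\{1+r,\frac{5+r}4\Big\}.
\end{equation}
If moreover $r\le1/50$, a truncated decomposition achieves Eq.~\eqref{eq:new} with $\kappa=1$.
\end{theorem}

For fixed $r<1$, Eq.~\eqref{eq:three} is smaller than $\epsilon^{-2}\log(M/\delta)\gamma^2B$ by a power of $\gamma$ whenever $\epsilon\ge\gamma^{-c}$ with a constant $c<1/6$.

\section{Limits of further improvement}\label{sec:lower}

Consider protocols that know the noise but not the unitaries. In each run they choose Pauli operators to insert at the noise locations and receive the output state. Both PEC shadows and filtered PEC shadows are of this kind.

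\begin{theorem}[lower bounds]\label{thm:lower}
Fix an error distribution $q$ on $b$ qubits, and let each of $W$ blocks suffer this noise at total rate $\xi/W$. Suppose that a protocol estimates $\tr[Z_1\psi]$ to accuracy $1/2$ with probability $2/3$ for every choice of unitaries. In the limit~\eqref{eq:limit}, with $\gamma=e^{2\xi}$, it needs
\begin{itemize}
\item[(a)] $\gamma^{2-o(1)}$ runs if it measures each output before the next run, even if insertions and measurements are adaptive;
\item[(b)] $\gamma^{1-o(1)}$ runs if the insertions are drawn in advance and the outputs are measured jointly;
\item[(c)] $\gamma^{(1+3r)/2-o(1)}$ runs if $b=1$, with no restriction on adaptivity or measurements.
\end{itemize}
\end{theorem}

By part (a), the exponent of Ref.~\cite{jnane} is optimal for single-copy protocols. Together with Theorem~\ref{thm:main}, this separates single-copy from joint error mitigation for every noise model with $r<1$.

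\section{Applications}\label{sec:app}

A brickwork circuit of depth $D$ on $N$ qubits with error rate $p$ per gate has $W\approx N/2$ and $\xi\approx pND/2$. The limit~\eqref{eq:limit} is then $1/N\ll pD\ll1$. The table lists the exponent of $\gamma$ for several noise models. The first row has the bias used in the simulations of Ref.~\cite{jnane}.

\begin{center}
\begin{tabular}{lcccc}
\hline
noise & $r$ & single copy & Theorem~\ref{thm:main} & joint lower bound\\
\hline
single-qubit, $90\%$ dephasing & $9/10$ & $2$ & $1.9$ & $1.85$\\
single-qubit depolarising & $1/3$ & $2$ & $4/3$ & $1$\\
two-qubit depolarising & $1/5$ & $2$ & $13/10$ & $1$\\
depolarising on $b\ge6$ qubits & $\le1/65$ & $2$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}

As an example, take single-qubit depolarising noise and random Pauli measurements, for which $k$-local Pauli strings have $B=3^k$~\cite{hkp}. At fixed $\epsilon$ and $\delta$, all such strings are predicted from $3^kk\log(3N)\,e^{(8/3+o(1))\xi}$ runs, where Eq.~\eqref{eq:old} has $e^{4\xi}$. To leading order, a given overhead thus accommodates $3/2$ times as many noisy gates.

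\section{Discussion and Conclusion}\label{sec:concl}

Most of the variance of PEC comes from parts of the noisy state that cancel in the signed average. We have shown that the noisy outputs can identify and remove these parts collectively, without any knowledge of the gates. This lowers the worst-case exponent of error mitigated shadows and keeps their logarithmic dependence on the number of observables.

The result concerns sample complexity. It requires a noiseless memory for a whole batch, whose size is exponential in $\xi$, so it is not a proposal for present hardware. The $o(1)$ term from Lemma~\ref{lem:leave} decays slowly. Our estimator also has a small bias, included in $\epsilon$, whereas PEC shadows have none.

Two questions remain open. We obtain no gain at accuracies below $\gamma^{-1/6}$ when $B$ is bounded, and Eq.~\eqref{eq:old} should be used there. For single-qubit depolarising noise we locate the optimal exponent only between $1$ and $4/3$.

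\appendix

\section{Details of the filter}

\subsection{Transmission of the ideal state (Lemma~\ref{lem:pass})}

\begin{proof}
Let $|v\rangle$ be the projection of $|\psi\rangle$ onto the eigenvalues of $\omega$ below $2\tau$. Since $\omega\ge F\psi/2$,
\[
2\tau\lVert v\rVert^2\ge\langle v|\omega|v\rangle\ge\tfrac F2\lVert v\rVert^4 .
\]
Hence $\lVert(\openone-K)|\psi\rangle\rVert\le\lVert v\rVert\le2\sqrt{\tau/F}=\epsilon/4$, which gives the first claim.

A centred triangle has a non-negative Fourier transform. Therefore $\theta'(y)=\int e^{i\zeta y}k(\zeta)\,d\zeta$ with $\int|k|=\pi/\tau$. Duhamel's formula gives, for Hermitian $A$ and $A'$,
\begin{equation}\label{eq:duhamel}
\theta(A)-\theta(A')=\int k(\zeta)\int_0^1e^{i(1-u)\zeta A}(A-A')e^{iu\zeta A'}\,du\,d\zeta .
\end{equation}
We also use $\lVert V\Omega V^\dagger-V'\Omega V'^\dagger\rVert_1\le2\lVert(V-V')\Omega^{1/2}\rVert_2$, valid for a state $\Omega$ and unitaries $V,V'$. Let $\Omega$ have $\psi$ on the marked registers and $\omega$ elsewhere. The factors of $U$ commute, so we may apply those with unmarked flags first.

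\emph{Unmarked flags.} These are discarded, so we may measure them in the eigenbasis of $\mathsf y_s$. The registers then undergo $e^{-iH}$, where $H=\sum_s\varepsilon_s\theta(Y_s)$, the sum runs over unmarked $s>L$, and the signs $\varepsilon_s$ are independent and uniform. Obtain $Y_s'$ from $Y_s$ by deleting the swaps with marked registers, and put $H'=\sum_s\varepsilon_s\theta(Y'_s)$.

The operator $H'$ is a linear combination of permutations of unmarked registers, so it commutes with $\Omega$. Duhamel's formula thus yields
\[
\lVert(e^{-iH}-e^{-iH'})\Omega^{1/2}\rVert_2\le\lVert(H-H')\Omega^{1/2}\rVert_2 .
\]
By Eq.~\eqref{eq:duhamel}, $\lVert\theta(Y_s)-\theta(Y_s')\rVert_\infty\le2\pi/(\tau L)$. Cross terms vanish on averaging over the signs, so the mean square of the right side is at most $4\pi^2/(\tau^2L)$. This step therefore changes $\Omega$ by at most $4\pi/(\tau\sqrt L)$ in trace norm.

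\emph{Marked flags.} Define the seminorm
\[
\lVert Z\rVert_*=\sup_\chi\big\lVert Z(\chi\otimes\omega^{\otimes(2L-|T|)})^{1/2}\big\rVert_2,
\]
where $\chi$ ranges over states of the marked registers and their flags. It is unchanged by any unitary on the left, and by unitaries on the right that act only on the marked registers and their flags.

Write $\omega_t$ for the operator $\omega$ acting on register $t\in T$. Then $(t-1)(Y_t-\omega_t)=\sum_{j<t}(S_{jt}-\omega_t)$, and each term has norm at most $2$. At most one $j$ is marked. The remaining terms are mutually orthogonal for every $\chi$, because $\tr_j[\omega_jS_{jt}]=\omega_t$. Hence $\lVert Y_t-\omega_t\rVert_*\le4/\sqrt L$, and Eq.~\eqref{eq:duhamel} gives
\[
\lVert\theta(Y_t)-\theta(\omega_t)\rVert_*\le\frac{4\pi}{\tau\sqrt L}.
\]
By Duhamel's formula once more, the marked factors of $U$ differ from $\prod_{t\in T}\exp(-i\theta(\omega_t)\otimes\mathsf y_t)$ by at most $8\pi/(\tau\sqrt L)$ in $\lVert\cdot\rVert_*$. For the latter unitary, the flag outcome $1$ applies the Kraus operator $K$ to each marked register. Projection and partial trace do not increase the trace norm, so the second claim follows.
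\end{proof}

\subsection{False acceptances (Lemma~\ref{lem:reject})}

We use three standard facts about the symmetric group.
\begin{itemize}
\item[(i)] In the irreducible representation with Young diagram $\lambda$, every Jucys--Murphy element has eigenvalues at most $\lambda_1-1$~\cite{ov}.
\item[(ii)] Restriction to the subgroup fixing one point removes one box from the diagram~\cite{ov}.
\item[(iii)] If the Young diagram is measured on $n$ copies of a state, its first row is distributed as the length of the longest weakly increasing subsequence of $n$ independent letters, drawn with the eigenvalues as probabilities~\cite{ow}.
\end{itemize}

\begin{proof}
Let $P_t$ project onto $X_t\ge\tau L$. The effects $\sin^2\theta(Y_t)\le P_t$ of the flags commute, so it suffices to bound the expected value of $\prod_{t\in T}P_t$ in the input state. The largest eigenvalue of $\omega$ is at least $F/2\ge\tau$. Consequently $1/(\tau L)\le\phi\le1$.

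Call a register \emph{heavy} if it is supported on $\Pi$, and \emph{light} if it is supported on $\bar\Pi=\openone-\Pi$. Since $\alpha\le2(\Pi\alpha\Pi+\bar\Pi\alpha\bar\Pi)$, we may assume that each $\alpha_t$ is a normalised heavy or light state. For heavy marked registers we bound $P_t$ by $\openone$. Let $T'$ be the set of light marked positions and $m=|T'|\in\{1,2\}$. We must show that $P=\prod_{t\in T'}P_t$ has expected value $\mathcal O(\phi^m)$.

The input is a mixture of states with a definite set $\mathsf H$ of heavy positions. Let $\mathcal K_{\mathsf H}$ be the corresponding subspace; different sets give orthogonal subspaces. The number of unmarked heavy positions is binomial, and $L\,\tr[\Pi\omega]\ge1$, so
\begin{equation}\label{eq:heavy}
\mathbb E|\mathsf H|^m=\mathcal O\big((L\,\tr[\Pi\omega])^m\big).
\end{equation}
Fix $\mathsf H$. For $t\in T'$ write $X_t=A_t+V_t$, where $V_t$ collects the swaps $S_{jt}$ with $j\in\mathsf H$. The $A_t$ are Jucys--Murphy elements of the light positions, so they commute and preserve $\mathcal K_{\mathsf H}$. Let $G$ project onto $A_t\le\tau L/2$ for all $t\in T'$.

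\emph{The projector $G$ rarely fails.} Let $\mu$ be the Young diagram of the unmarked light registers and $k=\lceil\tau L/4\rceil$. By (i) and (ii), the range of $\openone-G$ lies in the subspace $\mu_1\ge k$. By (iii) and a union bound, this event has probability at most $\binom{2L}{k}h_k$ on average over $\mathsf H$. Here $h_k$ is the complete homogeneous symmetric polynomial in the light eigenvalues $p_i\le\tau/128$ of $\omega$. With $z=64/\tau$ we have
\[
h_k\le z^{-k}\prod_i(1-zp_i)^{-1}\le z^{-k}e^{2z}.
\]
Since $\binom{2L}k\le(8e/\tau)^k$, the probability is at most
\begin{equation}\label{eq:tail}
(e/8)^ke^{128/\tau}\le e^{-\tau L/8}=\mathcal O(\phi^2).
\end{equation}

\emph{Leakage from the range of $G$.} We adapt the Davis--Kahan argument~\cite{dk}. Let $v\in G\mathcal K_{\mathsf H}$. The vector $e^{-uX_t}P_te^{uA_t}v$ has norm at most $e^{-u\tau L/2}\lVert v\rVert$ for $u\ge0$. Integrating its derivative gives
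\[
P_tv=\int_0^\infty e^{-uX_t}P_tV_te^{uA_t}v\,du .
\]
If $T'=\{t,t'\}$ with $t<t'$, then $X_{t'}$ commutes with both $X_t$ and $V_t$. Applying the same identity for $t'$ to $e^{uA_t}v\in G\mathcal K_{\mathsf H}$, we get
\[
P_tP_{t'}v=\int_0^\infty\!\!\int_0^\infty e^{-uX_t-u'X_{t'}}P_tP_{t'}\,V_tV_{t'}\,e^{uA_t+u'A_{t'}}v\,du\,du' .
\]
The terms of $V_t$ map $\mathcal K_{\mathsf H}$ to distinct heavy sets, so $V_t$ has norm at most $|\mathsf H|^{1/2}$ on $\mathcal K_{\mathsf H}$. A term $S_{jt}S_{j't'}$ of $V_tV_{t'}$ produces the heavy set $(\mathsf H\setminus\{j,j'\})\cup\{t,t'\}$ if $j\ne j'$, and $(\mathsf H\setminus\{j\})\cup\{t'\}$ if $j=j'$. Each set occurs at most twice, so $V_tV_{t'}$ has norm at most $\sqrt2|\mathsf H|$ on $\mathcal K_{\mathsf H}$. In both cases
\[
\lVert Pv\rVert^2\le2\Big(\frac{4|\mathsf H|}{\tau^2L^2}\Big)^m\lVert v\rVert^2 .
\]
For a general $v\in\mathcal K_{\mathsf H}$ we have $\lVert Pv\rVert^2\le2\lVert PGv\rVert^2+2\lVert(\openone-G)v\rVert^2$. Averaging and using Eqs.~\eqref{eq:heavy} and~\eqref{eq:tail} gives $\mathcal O(\phi^m)$.
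\end{proof}

\section{Proofs of performance guarantees}

\subsection{General decompositions (Theorem~\ref{thm:general})}

\begin{proof}
Let $\tilde\rho=\sum_kg_k\rho_k$. Averaged over the choice of circuit, the state of a register is $\omega$. Weighted by $w_t$ the average is $\tilde\rho$, and weighted by $w_t^2$ it is $2\gamma^2\sigma$. Fix $O=O_j$ and put $x_t=w_ta_t\tr[O\hat\rho_{l_t}]$. The registers are prepared independently and $U$ does not depend on these choices. For $t\ne t'$ we therefore have
\begin{align*}
\mathbb E[x_t]&=\tr[O\,\F_{\{t\}}(\tilde\rho)],\\
\mathbb E[x_tx_{t'}]&=\tr[(O\otimes O)\,\F_{\{t,t'\}}(\tilde\rho\otimes\tilde\rho)],\\
\mathbb E[x_t^2]&\le2\gamma^2B\,\tr\,\F_{\{t\}}(\sigma).
\end{align*}
For large $C$, Eq.~\eqref{eq:L} implies $\tau^2L\ge1024$. Expand $\tilde\rho=\psi+\Delta_+-\Delta_-$. By Lemma~\ref{lem:reject}, every term containing a factor $\Delta_\pm$ is mapped to an operator of trace norm $\mathcal O(\beta)$. Put $\bar o=\tr[OK\psi K]$ and $\eta=\beta+1/(\tau\sqrt L)$. Lemma~\ref{lem:pass} gives $\mathbb E[x_t]=\bar o+\mathcal O(\eta)$ and $\mathbb E[x_tx_{t'}]=\bar o^2+\mathcal O(\eta)$. Applying Lemma~\ref{lem:reject} to $\sigma$, we obtain
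\[
\mathbb E\big[(\tr[O\hat\rho]-\bar o)^2\big]=\mathcal O\Big(\frac{\gamma^2B(\tr[\Pi\sigma]+\phi)}L+\frac1{\tau\sqrt L}+\beta\Big).
\]
By Eqs.~\eqref{eq:L} and~\eqref{eq:beta}, this is at most $\epsilon^2/16$ for large $C$. Also $|\bar o-\tr[O\psi]|\le\epsilon/2$ by Lemma~\ref{lem:pass}. Markov's inequality shows that one batch errs by more than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median of $\lceil8\log(M/\delta)\rceil$ batches does so with probability at most $\delta/M$. A union bound over the observables completes the proof.
\end{proof}

\subsection{Escape from small subspaces (Lemma~\ref{lem:leave})}

We first show that, for a state of low entropy, a random error acts almost as it would on a pure state of its block. The conditioning step is borrowed from information-theoretic de Finetti arguments~\cite{bh,bph}. We drop the layer index from $\lambda_{\ell i}$, $q_{\ell i}$ and $\mathcal E_{\ell i}$, and write $S$ for the von Neumann entropy.

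\begin{lemma}\label{lem:entropy}
For every $N$-qubit state $\varrho$ and $0<s\le1/2$,
\[
\sum_i\frac{\lambda_i}{\xi_\ell}\,\tr[\varrho^s\mathcal E_i(\varrho^{1-s})]\le r+C_b\Big(\frac{S(\varrho)}W\Big)^{s/2}.
\]
\end{lemma}

\begin{proof}
Purify $\varrho$ with a system $\mathsf R$. Measure each block $\mathsf A_i$ in random Pauli bases, and let $Z_i$ record the bases and outcomes. The numbers $I_i=I(\mathsf R:Z_i|Z_{<i})\ge0$ satisfy $\sum_iI_i\le S(\varrho)$ by the chain rule and the Holevo bound.

Condition on $Z_{<i}$. By Pinsker's inequality, the state of $Z_i\mathsf R$ is then on average within $\sqrt{2I_i}$, in trace norm, of the product of its marginals. Replacing each outcome $Z_i$ by its snapshot inverts the measurement on $\mathsf A_i$. This increases trace norms by at most $3^b$, since a single-qubit snapshot $3|v\rangle\langle v|-\openone$ has trace norm $3$. Averaging over $Z_{<i}$ shows that the original state of $\mathsf A_i\mathsf R$ is within $\delta_i=3^b\sqrt{2I_i}$ of a separable state.

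That separable state has a purification $\sum_x\sqrt{p_x}\,|u_x\rangle_{\mathsf A_i}|u'_x\rangle_{\mathsf R}|x\rangle$. By Uhlmann's theorem, an isometry on the qubits outside $\mathsf A_i$ brings the purification of $\varrho$ to squared overlap at least $1-\delta_i$ with this vector. Follow the isometry by a measurement of $x$. The resulting channel acts outside $\mathsf A_i$ and maps $\varrho$ to a state $\sum_xp'_x\,\varrho_x\otimes|x\rangle\langle x|$ with
\[
\sum_xp'_x\langle u_x|\varrho_x|u_x\rangle\ge1-\delta_i .
\]
Let $1-e_x$ be the largest eigenvalue of $\varrho_x$ and $|v_x\rangle$ its eigenvector. Then $\sum_xp_x'e_x\le\delta_i$.

The quantity $\tr[\alpha^s\alpha'^{\,1-s}]$ does not decrease when a channel is applied to both states $\alpha,\alpha'$~\cite{petz}. Our channel commutes with conjugation by any Pauli operator $P$ on $\mathsf A_i$. Moreover $\varrho_x^a\le|v_x\rangle\langle v_x|+e_x^a\openone$ for $a=s$ and $a=1-s$. Hence
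\[
\tr[\varrho^sP\varrho^{1-s}P]\le\sum_xp'_x\tr[\varrho_x^sP\varrho_x^{1-s}P]\le\sum_xp_x'\big(\langle v_x|P|v_x\rangle^2+(2^b+2)e_x^s\big).
\]
Averaging over $q_i$ and using concavity gives $\tr[\varrho^s\mathcal E_i(\varrho^{1-s})]\le r+C_bI_i^{s/2}$. Finally, $\sum_i(\lambda_i/\xi_\ell)I_i\le S(\varrho)/W$, and concavity yields the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leave}]
Let $p=1/(1-s)$. As in logarithmic Sobolev arguments, we follow the Schatten norm $\lVert X\rVert_p$ of the state $X$ through the circuit. It starts at $1$ and the unitaries preserve it. During a noise layer, $X$ evolves as $dX/du=\mathcal L_\ell X$ for $0\le u\le z$. With $\varrho=X^p/\tr X^p$,
\[
\frac d{du}\log\lVert X\rVert_p=\frac{\tr[X^{p-1}\mathcal L_\ell X]}{\tr X^p}=-\xi_\ell+\sum_i\lambda_i\tr[\varrho^s\mathcal E_i(\varrho^{1-s})].
\]
The sum is non-negative, so $\lVert X\rVert_p\ge e^{-z\xi}$ at all times. Monotonicity of R\'enyi entropies in their order then gives
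\[
S(\varrho)\le\frac1s\log\tr\varrho^{1-s}=-\frac1s\log\lVert X\rVert_p\le\frac{z\xi}s .
\]
By Lemma~\ref{lem:entropy}, the derivative is at most $-\xi_\ell[1-r-C_b(z\xi/(sW))^{s/2}]$. We integrate over all layers and apply H\"older's inequality $\tr[\Pi\rho(z)]\le(\tr\,\Pi)^s\lVert\rho(z)\rVert_p$ to obtain the stated bound. For the asymptotic form, take the limit~\eqref{eq:limit} at fixed $s$ and then let $s\to0$.
\end{proof}

\subsection{Sample complexity under local noise (Theorem~\ref{thm:main})}

\begin{proof}
The projector $\Pi$ has rank at most $128/\tau=e^{\mathcal O(\xi)}$. For the decomposition~\eqref{eq:standard}, Lemma~\ref{lem:leave} gives
\[
\tr[\Pi\sigma]\le e^{-2(1-r)\xi+o(\xi)},\qquad \tr[\Pi\omega]\le e^{-(1-r)\xi+o(\xi)} .
\]
Substitution into Eq.~\eqref{eq:L} proves Eqs.~\eqref{eq:three} and~\eqref{eq:new}.

Now let $r\le1/50$ and $\epsilon=e^{-o(\xi)}$. We truncate part of the series for the inverse noise; related expansions in the number of inserted errors appear in Refs.~\cite{chen,suchsland}. Let $\varrho_k$ be the output of the ideal circuit with exactly $k$ independent errors, each drawn with probabilities $\lambda_{\ell i}q_{\ell i}(P)/\xi$. Represent $\sum_kc_k\varrho_k$ by the series $\sum_kc_kx^k$. Coefficientwise inequalities between series imply operator inequalities. The number of native errors is Poisson distributed, so $\rho(z)$ is represented by $e^{z\xi(x-1)}$, and the noisy circuit with $j$ inserted errors by $x^je^{\xi(x-1)}$.

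Put $y=3\xi/4$, $J=\lceil0.06\,\xi\rceil$ and $T_J(u)=\sum_{j\le J}u^j/j!$. Give the variant with $j$ insertions the coefficient $g_j$ defined by
\[
\sum_jg_jx^j=e^{\xi}e^{-\xi x/4}\,T_J(-yx).
\]
The signs alternate, so the norm is $\gamma'=e^{5\xi/4}T_J(y)$. For large $\xi$ we have $T_J(y)\le(ey/J)^J\le e^{0.212\xi}$, and thus $e^{1.25\xi}\le\gamma'\le e^{1.462\xi}$. Also $|g_j|\le e^\xi\xi^j/j!$, so the new average state obeys $\gamma'\sigma\le e^{2\xi}\rho(2)$. Lemma~\ref{lem:leave} gives
\[
\gamma'\,\tr[\Pi\sigma]\le e^{0.04\xi+o(\xi)},\qquad\tr[\Pi\omega]\le e^{-0.98\xi+o(\xi)} .
\]
Up to factors $e^{o(\xi)}$, the three terms of Eq.~\eqref{eq:L}, with $\gamma'$ in place of $\gamma$, are at most $Be^{1.502\xi}$, $\sqrt Be^{1.972\xi}$ and $e^{2\xi}$. We may therefore take $L=Be^{2\xi+o(\xi)}$, and then $\phi\le e^{-0.98\xi+o(\xi)}$.

It remains to check Eq.~\eqref{eq:beta}. The signed average is represented by
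\[
e^{yx}T_J(-yx)=1+(-1)^J\sum_{k>J}\binom{k-1}J\frac{(yx)^k}{k!}.
\]
For any $u>0$, the sum is coefficientwise at most $(yx)^Je^{yx}/J!$, and hence at most $(y/u)^Je^{(y+u)x}$. Therefore
\[
\Delta\le(y/u)^Je^{y+u}\,\rho\big((y+u)/\xi\big).
\]
The choice $u=J$ gives $\tr\,\Delta\le e^{0.962\xi}$. The choice $u=3\xi$ and Lemma~\ref{lem:leave} give
\[
\tr[\Pi\Delta]\le4^{-J}e^{0.075\xi+o(\xi)}\le e^{-0.008\xi+o(\xi)}.
\]
So $\beta\le e^{-0.008\xi+o(\xi)}$, which is eventually below $\epsilon^2/C$. Theorem~\ref{thm:general} now gives Eq.~\eqref{eq:new} with $\kappa=1$.
\end{proof}

\section{Proofs of the lower bounds (Theorem~\ref{thm:lower})}

We take $N=bW$ and one noise layer, of rate $\lambda=\xi/W$ per block, between two unitaries $U_0$ and $U_1$. The same noise may be spread over many layers with trivial gates in between, because Pauli insertions commute with it.

\subsection{A hard family of circuits}

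Keep two spare blocks in the state $|0\rangle$, the first of which contains qubit $1$. On the other $N'=b(W-2)$ qubits, let $U_0$ prepare a stabiliser state $|v\rangle$ with no non-trivial stabiliser supported on $cW$ or fewer blocks. Such a state exists for a small constant $c>0$. Indeed, fewer than $2^{N'}$ Pauli operators have such a support, and each non-trivial one stabilises a random stabiliser state, up to sign, with probability below $2^{-N'}$.

Let $\mathsf s(P)\in\mathbb F_2^{N'}$ be the syndrome of a Pauli operator $P$. It is injective on operators supported on at most $cW/2$ blocks. Let $\nu$ be the distribution of the syndrome of the noise. Two independent errors have equal syndromes only if they coincide or together touch more than $cW$ blocks, so
\begin{equation}\label{eq:nu}
\lVert\nu\rVert_2^2\le\big(1-2\lambda+\mathcal O(\lambda^2)\big)^{W-2}+\Pr[\mathrm{Poisson}(2\xi)>cW]=\gamma^{-1+o(1)} .
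\end{equation}

The inverse noise on one block is $(1+\lambda)\mathrm{id}-\lambda\mathcal E+\mathcal O(\lambda^2)$. The product quasiprobability on $W-2$ blocks thus has norm $\gamma^{1+o(1)}$. By Markov's inequality, all but a fraction $\mathcal O(\xi/W)$ of this norm sits on operators supported on at most $cW/2$ blocks. Its image $\bar\nu$ under $\mathsf s$ therefore satisfies
\[
\nu*\bar\nu=\delta_0,\qquad\Gamma:=\lVert\bar\nu\rVert_1=\gamma^{1+o(1)} .
\]
Define $f=\bar\nu*\mathrm{sign}(\bar\nu)/\Gamma$. Then $|f|\le1$, $f(0)=1$ and $|\nu*f|\le1/\Gamma$ everywhere.

For a hidden sign $\pm$, the unitary $U_1$ performs four steps.
\begin{enumerate}
\item Apply a Clifford unitary that maps $P|v\rangle$ to $|\mathsf s(P)\rangle$ up to a phase.
\item Controlled on the syndrome $x$, rotate qubit $1$ about the $Y$ axis by the angle $\arccos(\pm f(x))$.
\item Apply a CNOT from qubit $1$ to a qubit of the second spare block.
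\item Apply a Haar random unitary $V$, the same in all runs, to all qubits but the first. Their dimension is $d=2^{N-1}$.
\end{enumerate}
Ideally $\tr[Z_1\psi]=\pm1$, so the protocol finds the hidden sign with probability at least $2/3$. For any Pauli insertion, the state after step 1 is diagonal. Its syndrome is distributed as a shift of $\nu$ and is independent of the spare bits. The state $\alpha$ before step 4 therefore has $\lVert\alpha\rVert_2\le\lVert\nu\rVert_2$. Its marginal on qubit $1$ is diagonal, by step 3, and has $|\langle Z_1\rangle|\le1/\Gamma$.

\subsection{Single-copy protocols}

Chen, Cotler, Huang and Li~\cite[Theorem 7.9]{cchl} proved the following. An adaptive algorithm that may use ancillas, but keeps no quantum memory between experiments, needs $\Omega(d^{1/3})$ uses of a $d$-dimensional channel to distinguish a fixed Haar random unitary from the completely depolarising channel with probability $2/3$.

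\begin{proof}[Proof of (a)]
Suppose that $N_s=o(\Gamma^2)$, and choose the hidden sign uniformly. If $V$ is replaced by complete depolarisation, each run yields only a classical bit of bias at most $1/\Gamma$. By the chain rule, the transcript has relative entropy $\mathcal O(N_s/\Gamma^2)=o(1)$ with respect to one generated by unbiased bits. The protocol then finds the sign with probability $1/2+o(1)$, against at least $2/3$ with $V$. Given an unknown channel for step 4, we can simulate the rest of the experiment ourselves. A constant number of repetitions thus distinguishes the two channels with $\mathcal O(\Gamma^2)=2^{o(N)}$ uses, a contradiction.
\end{proof}

\subsection{Joint measurements}

\begin{proof}[Proof of (b)]
Fix the insertions and suppose that $n=N_s\le\gamma^{1-c'}$ for a constant $c'>0$. Then $n\lVert\nu\rVert_2^2$, $n/\Gamma^2$ and $n^2/d$ all tend to zero. Let $\alpha_1,\dots,\alpha_n$ be the states before step 4, and let $\Phi$ be the joint output averaged over $V$. Let $\Sigma$ be the joint output when $V$ is replaced by complete depolarisation.

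By Schur--Weyl duality, $\Phi$ is the orthogonal projection of $\bigotimes_i\alpha_i$ onto the operators $\sum_\pi C_\pi\otimes\pi$. Here $\pi$ permutes the $n$ factors of dimension $d$, and $C_\pi$ acts on the $n$ first qubits. The state $\Sigma$ is the projection onto the operators $C\otimes\openone$. The permutations are nearly orthogonal~\cite{harrow}: their normalised Gram matrix has off-diagonal row sums $\prod_{j<n}(1+j/d)-1=o(1)$.

Let $c_\pi$ be the partial trace of $(\bigotimes_i\alpha_i)\pi^{-1}$ over the large factors. Then
\begin{equation}\label{eq:twirl}
\lVert\Phi-\Sigma\rVert_1^2\le(2d)^n\big(\lVert\Phi\rVert_2^2-\lVert\Sigma\rVert_2^2\big)\le2^n\Big[(1+o(1))\sum_\pi\lVert c_\pi\rVert_2^2-\lVert c_{\rm id}\rVert_2^2\Big].
\end{equation}
The operator $c_\pi$ is a tensor product over the cycles of $\pi$. A fixed point contributes at most $(1+\Gamma^{-2})/2$ to $\lVert c_\pi\rVert_2^2$. For a longer cycle, each matrix entry is the trace of a product of $d\times d$ blocks of the $\alpha_i$, and is bounded by the product of their $2$-norms. Such a cycle thus contributes at most $\prod_i\lVert\alpha_i\rVert_2^2$, taken over its members. If $\pi$ moves $m$ points, we get
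\[
2^n\lVert c_\pi\rVert_2^2\le(1+\Gamma^{-2})^n\,(2\lVert\nu\rVert_2^2)^m .
\]
At most $n^m$ permutations move $m$ points, so Eq.~\eqref{eq:twirl} is $o(1)$. The states $\Sigma$ for the two signs differ by $\mathcal O(\sqrt n/\Gamma)=o(1)$ in trace norm. No measurement can therefore find the sign with probability $2/3$.
\end{proof}

\begin{proof}[Proof of (c)]
After a local change of basis, $q(Z)=r$. Let $U_0$ be the usual circuit mapping $|00\cdots0\rangle$ and $|10\cdots0\rangle$ to the GHZ states $|G_\pm\rangle=(|0\cdots0\rangle\pm|1\cdots1\rangle)/\sqrt2$. Let $U_1$ be $U_0^\dagger$, either alone or preceded by the unitary that exchanges $|G_+\rangle$ and $|G_-\rangle$ and fixes their orthogonal complement. The ideal values of $Z_1$ are $\pm1$.

For any insertion, the two outputs are diagonal in the computational basis. They differ only by an exchange of the probabilities $m_\pm$ that the state before $U_1$ is $|G_\pm\rangle$. These events require the total Pauli operator to flip either no qubits or all of them. In each of the two cases, the contributions to $m_++m_-$ and to $m_+-m_-$ are $\prod_is_i$ and $\pm\prod_id_i$. Here $(s_i,d_i)$ is $(p_I+p_Z,\,p_I-p_Z)$ or $(p_X+p_Y,\,p_X-p_Y)$, in terms of the single-qubit error probabilities. Either way, $d_i^2\le[1-(1+3r)\lambda+\mathcal O(\lambda^2)]s_i$. The Cauchy--Schwarz inequality gives
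\[
(\sqrt{m_+}-\sqrt{m_-})^2\le\frac{(m_+-m_-)^2}{m_++m_-}\le2e^{-(1+3r)\xi+o(\xi)} .
\]
The Bhattacharyya coefficient of the two output distributions is $1-(\sqrt{m_+}-\sqrt{m_-})^2$. That of two adaptive transcripts is at least the $N_s$-th power of its smallest single-run value. The outputs are classical, so distinguishing the two circuits requires $N_s\ge e^{(1+3r)\xi-o(\xi)}$.
\end{proof}

\end{document}
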